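\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{\it Theorem}
\newtheorem{corollary}{\it Corollary}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}

\begin{document}

\title{A Counting Proof for the Expected Age-of-Information in the Pull Model with Poisson Updates and Exponential Response Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Pull model of Sang, Li, and Ji, a user queries $n$ servers, waits for $k$ responses, and keeps the freshest one. For stationary Poisson updates and exponential response times, all independent and with the same rates at every server, those authors found the expected Age-of-Information (AoI) and the value of $k$ that minimizes it. Their proof imports the distribution of the spacings of exponential order statistics and then optimizes by cases. We give a simpler, self-contained proof of both results. It rests on one observation: for each $j$, exactly one server responds while $j-1$ others are still pending. Taking the expectation of this count gives the $j$-th term of the harmonic sum in the AoI formula, and the distribution of the waiting time is never needed. The optimal $k$ is then read off from the sign of one quadratic, without cases. Under the same assumptions, a weighted count also recovers the known results for exponential utility.
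\end{abstract}

\section{Introduction}\label{sec:intro}
A user of a real-time service, such as a stock quote or a sensor feed, needs data that are recent as well as promptly delivered. The \emph{Age-of-Information (AoI)}, which is the time since the data in hand were generated, measures both needs at once \cite{kaul11,kaul12}.

Sang, Li, and Ji \cite{sang17} studied this metric in a \emph{Pull} model, where the user sends one request to $n$ servers and acts after $k$ of them have answered. Each further response costs time but may bring newer data. Their main result, for Poisson updates and exponential response times, has two parts: a formula for the expected AoI, and a formula for the best $k$ \cite[Theorems 1 and 2]{sang17}. The journal version \cite{li21} keeps essentially the same proofs and adds AoI-based utilities. A related earliest-$k$ rule for multicast is analyzed in \cite{zhong17}, also through order statistics.

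The substantial step is to find the mean time until the $k$-th response. Both \cite{sang17} and \cite{li21} quote the fact that the spacings of exponential order statistics are exponential, which is part of the Sukhatme--R\'enyi representation \cite{sukhatme37,renyi53}. This fact is usually proved by a change of variables in the joint density of the ordered sample \cite{arnold08}. Alternatively, one shows that the residual times after the (random) first response are again independent exponentials, and proceeds by induction \cite{feller71}. Vellaisamy and Zeleke \cite{vz16} give a short derivation of the mean from the density of one order statistic, computing its Laplace transform with the beta function. One can also start from Pearson's formula for a mean spacing \cite{pearson02}, which again leaves a beta integral to evaluate. \emph{Each of these routes determines a distribution first, although only a mean is wanted.}

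Our proof goes to the mean directly. The number of pending servers drops from $j$ to $j-1$ exactly once. On the other hand, the exponential density is $\mu$ times its own tail, so the expected number of such drops is $j\mu$ times the expected time spent with $j$ servers pending. That expected time is therefore $1/(j\mu)$. \emph{Written out in full, this argument is the single display \eqref{eq:count}, and it uses only independence and the exchange of sums and integrals.}

The ideas behind the count are classical. Equating an expected number of jumps with an integrated rate is standard for point processes \cite{bremaud81}, and obtaining an integral by counting ranks goes back to Bayes' billiard-table argument \cite{bayes63}. We invoke no theorem from either source. The formulas we prove are due to \cite{sang17,li21}, and our contribution is their derivation.

Specifically, we do three things under the assumptions of Section~\ref{sec:model}. \emph{First}, we prove the AoI formula with no order-statistic density, restart at a random time, induction, or special function. \emph{Second}, we obtain the optimal $k$ without case distinctions, and see along the way that the truncation at $n$ in the original formula is never active. \emph{Third}, we derive the extensions in \cite{sang17} and the exponential-utility formulas in \cite{li21} by similar counts.

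Section~\ref{sec:model} fixes the model. Sections~\ref{sec:e_aoi} and \ref{sec:opt} contain the whole proof of the main result. Section~\ref{sec:extensions} treats the extensions, Section~\ref{sec:numerical} works through three examples, and Section~\ref{sec:conclusion} concludes.

\section{System Model}\label{sec:model}
We use the model and notation of \cite{sang17}. There are $n\ge 1$ servers, and each is updated at the points of a Poisson process of rate $\lambda>0$. If $u_i(t)$ is the last update time of server $i$ up to time $t$, then the AoI at that server is $\Delta_i(t)\triangleq t-u_i(t)$.

At a fixed time $s$, the user queries every server. Server $i$ returns the data it held at time $s$, and they arrive at time $s+R_i$, where $R_i$ is exponential with rate $\mu>0$. As is implicit in \cite{sang17}, the updating processes are stationary (they run on the whole time axis), and the $n$ updating processes and $n$ response times are mutually independent.

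The response times are almost surely distinct, and we write them in order as $R_{(1)}<\dots<R_{(n)}$. Under the \emph{$(n,k)$ replication scheme}, where $1\le k\le n$, the user stops at time $s+R_{(k)}$ and keeps the freshest data from the set $K$ of the first $k$ responders. The user's AoI at that moment is
\begin{equation}\label{eq:def}
\Delta(k)\triangleq s+R_{(k)}-\max_{i\in K}u_i(s).
\end{equation}
The two tasks are to compute $\bE[\Delta(k)]$ and to minimize it over $k\in\{1,\dots,n\}$.

\section{Expected AoI}\label{sec:e_aoi}
As in \cite{sang17}, we read Eq.~\eqref{eq:def} as a waiting time plus an age at the time of the request:
\begin{equation}\label{eq:split}
\Delta(k)=R_{(k)}+A_k,\qquad A_k\triangleq\min_{i\in K}\Delta_i(s).
\end{equation}
We find the mean of each term by integrating its tail probability.

\begin{theorem}[{\cite[Theorem 1]{sang17}}]\label{thm:e_aoi}
In the model of Section~\ref{sec:model}, for every $k\in\{1,\dots,n\}$,
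\begin{equation}\label{eq:formula}
\bE[\Delta(k)]=\frac{1}{\mu}\bigl(\mathbf{H}(n)-\mathbf{H}(n-k)\bigr)+\frac{1}{k\lambda},
\end{equation}
where $\mathbf{H}(m)=\sum_{l=1}^m 1/l$ and $\mathbf{H}(0)=0$.
\end{theorem}

\begin{proof}
Call server $i$ \emph{pending} at $t\ge0$ if $R_i>t$. Let $N(t)$ be the number of pending servers, and let $N_i(t)$ be the number of pending servers other than $i$. Fix $j\in\{1,\dots,n\}$. Exactly one server responds while exactly $j-1$ others are pending, namely the $j$-th slowest. Hence,
\begin{equation}\label{eq:count}
\begin{split}
1&=\sum_{i=1}^n\bP\bigl(N_i(R_i)=j-1\bigr)\\
&\stackrel{(a)}{=}\sum_{i=1}^n\int_0^\infty \mu e^{-\mu t}\,\bP\bigl(N_i(t)=j-1\bigr)\,dt\\
&\stackrel{(b)}{=}\mu\int_0^\infty\sum_{i=1}^n\bP\bigl(R_i>t,\ N(t)=j\bigr)\,dt\\
&\stackrel{(c)}{=}j\mu\int_0^\infty\bP\bigl(N(t)=j\bigr)\,dt.
\end{split}
\end{equation}
Here (a) integrates over the value of $R_i$, which is independent of $N_i(\cdot)$; (b) uses the same independence and $e^{-\mu t}=\bP(R_i>t)$; and (c) holds because an outcome with $N(t)=j$ is counted once for each of its $j$ pending servers.

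Since $R_{(k)}>t$ exactly when $N(t)>n-k$, Eq.~\eqref{eq:count} gives
\begin{equation}\label{eq:wait}
\bE[R_{(k)}]=\int_0^\infty\bP\bigl(N(t)>n-k\bigr)\,dt=\sum_{j=n-k+1}^{n}\frac{1}{j\mu}.
\end{equation}

Finally, $A_k>t$ means that none of the $k$ servers in $K$ was updated in $[s-t,s]$. The response times determine $K$ and are independent of the updates, so
\begin{equation}\label{eq:age}
\bP(A_k>t\mid R_1,\dots,R_n)=e^{-k\lambda t}.
\end{equation}
Thus $\bE[A_k]=1/(k\lambda)$, and adding Eq.~\eqref{eq:wait} yields Eq.~\eqref{eq:formula}.
\end{proof}

\emph{Remark.} All integrands above are nonnegative, so sums and integrals may be exchanged freely. The last integral in Eq.~\eqref{eq:count} is Pearson's expression for a mean spacing \cite{pearson02}. The count gives its value without our computing the integrand.

\section{Optimal Replication Scheme}\label{sec:opt}
Whether one more response is worth waiting for is decided by the sign of
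\[
q(x)\triangleq\lambda x(x+1)-\mu(n-x)=\lambda x^2+(\lambda+\mu)x-\mu n.
\]

\begin{theorem}[{\cite[Theorem 2]{sang17}}]\label{thm:opt}
In the model of Section~\ref{sec:model}, $\bE[\Delta(k)]$ is minimized at $k^*=\lceil k'\rceil=\min\{\lceil k'\rceil,n\}$, where
\begin{equation}\label{eq:root}
k'=\frac{2\mu n}{\sqrt{(\lambda+\mu)^2+4\lambda\mu n}+\lambda+\mu}
\end{equation}
is the positive root of $q$.
\end{theorem}

\begin{proof}
The function $q$ is strictly increasing on $[0,\infty)$ and $q(0)<0<q(n)$, so $1\le\lceil k'\rceil\le n$. For $1\le k<n$, Theorem~\ref{thm:e_aoi} gives
\begin{equation}\label{eq:diff}
\bE[\Delta(k+1)]-\bE[\Delta(k)]=\frac{1}{\mu(n-k)}-\frac{1}{\lambda k(k+1)},
\end{equation}
which has the sign of $q(k)$. It is therefore negative exactly when $k<k'$, that is, when $k<\lceil k'\rceil$. So the expected AoI falls until $k=\lceil k'\rceil$ and never falls afterwards.
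\end{proof}

The same sign test identifies the two extreme regimes.

\begin{corollary}[{\cite[Corollary 1]{sang17}}]\label{cor:special}
In the model of Section~\ref{sec:model} with $n\ge2$, (i) $k=1$ is optimal if and only if $\lambda\ge\mu(n-1)/2$; (ii) $k=n$ is optimal if and only if $\lambda\le\mu/(n(n-1))$.
\end{corollary}

\begin{proof}
The difference in Eq.~\eqref{eq:diff} has the sign of the increasing function $q$. Hence $k=1$ is optimal exactly when $q(1)\ge0$, and $k=n$ is optimal exactly when $q(n-1)\le0$. These are the stated inequalities.
\end{proof}

\emph{Remark.} The proofs in \cite{sang17,li21} use the same difference \eqref{eq:diff}, and then distinguish cases by the size of $k'$ and by whether it is an integer. The first distinction is unnecessary because $q(n)>0$. The second is unnecessary because $k<k'$ and $k<\lceil k'\rceil$ are equivalent for every integer $k$.

\section{Extensions}\label{sec:extensions}
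We now derive three variants from \cite{sang17,li21}. Each keeps the assumptions of Section~\ref{sec:model} except where stated.

\textbf{Replication scheme.}
Suppose that the request goes only to $m$ servers, chosen independently of the updates and response times. Conditioning on the chosen set shows that Theorems~\ref{thm:e_aoi} and \ref{thm:opt} hold with $m$ in place of $n$.

\textbf{Uniformly distributed response time.}
Let the $R_i$ be uniform on $[a,a+h]$, with $a\ge0$ and $h>0$. Here Bayes' argument applies directly. Draw one more independent point $X$ from this distribution. The event $X<R_{(k)}$ says that $X$ is among the $k$ smallest of $n+1$ points, so by symmetry
\[
\frac{k}{n+1}=\bP(X<R_{(k)})=\frac{\bE[R_{(k)}]-a}{h}.
\]
Eq.~\eqref{eq:age} is unchanged, and therefore
\[
\bE[\Delta(k)]=a+\frac{kh}{n+1}+\frac{1}{k\lambda}.
\]
The increment from $k$ to $k+1$ has the sign of $h\lambda k(k+1)-(n+1)$, which increases with $k$. Its positive root can exceed $n$, so the sign test now gives
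\[
k^*=\min\left\{\left\lceil\frac{2(n+1)}{\sqrt{h^2\lambda^2+4h\lambda(n+1)}+h\lambda}\right\rceil,n\right\}.
\]

\textbf{Exponential utility.}
Return to exponential response times, fix $\theta>0$, and consider maximizing $U(k)\triangleq\bE[e^{-\theta\Delta(k)}]$. Put $R_{(0)}=0$ and $\phi_k=\bE[e^{-\theta R_{(k)}}]$. For $j=n-k+1$, the server counted in Eq.~\eqref{eq:count} is the $k$-th responder, and $N(t)=j$ exactly on $[R_{(k-1)},R_{(k)})$. Giving server $i$ the weight $e^{-\theta R_i}$ in the count and repeating steps (a)--(c), we get
\[
\phi_k=j\mu\int_0^\infty e^{-\theta t}\,\bP\bigl(N(t)=j\bigr)\,dt=\frac{j\mu}{\theta}(\phi_{k-1}-\phi_k).
\]
Thus $\phi_k=\phi_{k-1}\,j\mu/(j\mu+\theta)$. With $\phi_0=1$ and Eqs.~\eqref{eq:split} and \eqref{eq:age}, this gives
\[
U(k)=\frac{k\lambda}{k\lambda+\theta}\prod_{j=n-k+1}^{n}\frac{j\mu}{j\mu+\theta},
\]
which is \cite[Theorem 3]{li21}. For $1\le k<n$, the ratio
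\[
\frac{U(k+1)}{U(k)}=\frac{1+\theta/\bigl(\lambda k(k+1)+\theta k\bigr)}{1+\theta/\bigl(\mu(n-k)\bigr)}
\]
exceeds $1$ exactly when $q(k)+\theta k<0$. Applying the proof of Theorem~\ref{thm:opt} to $q(x)+\theta x$ shows that $U$ is maximized at the ceiling of Eq.~\eqref{eq:root} with $\lambda+\mu$ replaced by $\lambda+\mu+\theta$ in both places. This is \cite[Theorem 4]{li21}.

\section{Numerical Results}\label{sec:numerical}
By Theorem~\ref{thm:opt}, $k^*$ is the first positive integer at which $q$ is nonnegative, so two values of $q$ certify it. Table~\ref{tab:examples} lists these values for the three exponential settings simulated in \cite{sang17}. Our entries are computed from the formulas, with the last column rounded.

\begin{table}[h]
\centering
\caption{Optimal number of responses for $n=20$.}
\label{tab:examples}
\begin{tabular}{cccccc}
\hline
$\lambda$ & $\mu$ & $k^*$ & $q(k^*-1)$ & $q(k^*)$ & $\bE[\Delta(k^*)]$\\
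\hline
$100$ & $2$ & $1$ & $-40$ & $162$ & $0.0350$\\
$1$ & $5$ & $8$ & $-9$ & $12$ & $0.2239$\\
$1$ & $200$ & $19$ & $-58$ & $180$ & $0.0656$\\
\hline
\end{tabular}
\end{table}

The last setting is described in \cite{sang17} as one in which all responses are worth waiting for. In fact the final response raises the expected AoI slightly, to $0.0680$. This agrees with Corollary~\ref{cor:special}, by which $k=20$ is optimal only if $\mu\ge380\lambda$.

\section{Conclusion}\label{sec:conclusion}
We reproved the expected-AoI formula and the optimal replication scheme of \cite{sang17} under the original assumptions. The harmonic sum comes from the fact that each rank is held by exactly one server, and the optimum comes from the single sign change of a quadratic. The count uses the common response rate when it collects $j$ equal terms. It therefore does not by itself give a closed form for heterogeneous servers, a problem raised in \cite{li21}.

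\begin{thebibliography}{99}
\bibitem{kaul11} S.~Kaul, M.~Gruteser, V.~Rai, and J.~Kenney, ``Minimizing age of information in vehicular networks,'' in \emph{Proc. IEEE SECON}, 2011, pp.~350--358.

\bibitem{kaul12} S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp.~2731--2735.

\bibitem{sang17} Y.~Sang, B.~Li, and B.~Ji, ``The power of waiting for more than one response in minimizing the age-of-information,'' in \emph{Proc. IEEE GLOBECOM}, 2017. arXiv:1704.04848.

\bibitem{li21} F.~Li, Y.~Sang, Z.~Liu, B.~Li, H.~Wu, and B.~Ji, ``Waiting but not aging: Optimizing information freshness under the pull model,'' \emph{IEEE/ACM Trans. Netw.}, 2021. arXiv:1912.08722.

\bibitem{zhong17} J.~Zhong, E.~Soljanin, and R.~D. Yates, ``Status updates through multicast networks,'' arXiv:1709.02427, 2017.

\bibitem{sukhatme37} P.~V. Sukhatme, ``Tests of significance for samples of the $\chi^2$-population with two degrees of freedom,'' \emph{Ann. Eugenics}, vol.~8, pp.~52--56, 1937.

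\bibitem{renyi53} A.~R\'enyi, ``On the theory of order statistics,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~4, pp.~191--231, 1953.

\bibitem{arnold08} B.~C. Arnold, N.~Balakrishnan, and H.~N. Nagaraja, \emph{A First Course in Order Statistics}. SIAM, 2008.

\bibitem{feller71} W.~Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol.~II, 2nd~ed. Wiley, 1971, ch.~I.

\bibitem{vz16} P.~Vellaisamy and A.~Zeleke, ``Exponential order statistics, the Basel problem and combinatorial identities,'' arXiv:1604.02644, 2016.

\bibitem{pearson02} K.~Pearson, ``Note on Francis Galton's problem,'' \emph{Biometrika}, vol.~1, pp.~390--399, 1902.

\bibitem{bremaud81} P.~Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.

\bibitem{bayes63} T.~Bayes, ``An essay towards solving a problem in the doctrine of chances,'' \emph{Phil. Trans. Roy. Soc. London}, vol.~53, pp.~370--418, 1763.
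\end{thebibliography}

\end{document}
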